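\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{statementA}{Statement A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\hN}{\widehat{\mathbf{N}}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\BCQ}{\mathbf{BCQ}}
\DeclareMathOperator{\gph}{gph}

\title{Metric Subregularity and the Limiting BCQ: an Elementary Proof and Corrected Characterizations of Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Th\'era and Yao proved that a closed, metrically subregular multifunction between Asplund spaces satisfies the limiting basic constraint qualification ($\BCQ$). They also stated that this implication characterizes the Asplund property of the domain space.

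We derive the implication directly from the definition of an Asplund space and Ekeland's principle, without fuzzy calculus, separable reduction or renorming. The proof works for every Banach domain. Hence, for the limiting cone built from $\varepsilon$-normals, the stated converse is false, and we show that it is the range space that is characterized. For the limiting cone built from exact Fr\'echet normals, we prove the stated equivalence in full, using a multifunction with values in the real line.

\medskip\noindent
\textbf{Keywords} Metric subregularity $\cdot$ Limiting $\BCQ$ $\cdot$ $\varepsilon$-normal $\cdot$ Ekeland's principle $\cdot$ Asplund space
\end{abstract}

\section{Introduction}

The aim of this paper is to simplify the proof of the main theorem of Wei, Th\'era and Yao \cite{WTY} on dual conditions for metric subregularity. The simpler proof also shows that one implication of that theorem needs a correction, which we supply.

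A multifunction $F:\X\rightrightarrows\Y$ between Banach spaces is \emph{metrically subregular} at a point $(\bar x,\bar y)$ of its graph if, for some $\tau,r>0$,
\begin{equation}\label{sub}
\dist(x,F^{-1}(\bar y))\le\tau\,\dist(\bar y,F(x))\qquad\text{whenever }\|x-\bar x\|<r.
\end{equation}
Estimates of this kind allow normals to the solution set $F^{-1}(\bar y)$ to be expressed through $F$. Lewis and Pang \cite{LP} showed this for convex inequalities, and Zheng and Ng \cite{ZN} for convex multifunctions. For the nonconvex theory in finite dimensions see Ioffe and Outrata \cite{IO} and Benko and Mehlitz \cite{BM}. In \cite{WTY} the inclusion
\[
\N(F^{-1}(\bar y),\bar x)\subseteq D^*F(\bar x,\bar y)(\Y^*)
\]
is named the \emph{limiting} $\BCQ$ at $(\bar x,\bar y)$, and the main theorem \cite[Theorem 3.1]{WTY} reads as follows.

\begin{statementA}
For a Banach space $\X$, the following are equivalent.
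\begin{itemize}
\item[\rm(i)] $\X$ is Asplund.
\item[\rm(ii)] If $\Y$ is Asplund and $F:\X\rightrightarrows\Y$ has closed graph and is metrically subregular at $(\bar x,\bar y)$, then the limiting $\BCQ$ holds at $(x,\bar y)$ for all $x\in F^{-1}(\bar y)$ near $\bar x$.
\item[\rm(iii)] For all such $\Y$, $F$ and $(\bar x,\bar y)$, the limiting $\BCQ$ holds at $(\bar x,\bar y)$.
\end{itemize}
\end{statementA}

The proof of (i)$\Rightarrow$(ii) in \cite{WTY} renorms $\X\times\Y$ and combines two results on subgradients of distance functions with Fabian's fuzzy sum rule \cite{F}. Mao and Ye \cite[Theorem 2.6]{MY} prove a related preimage rule more directly, by exact penalization, but they also need the fuzzy sum rule. That rule carries the difficulty: its proof uses separable reduction, a smooth renorming and a smooth variational principle.

The proof of (iii)$\Rightarrow$(i) in \cite{WTY} uses a rough renorming and a coderivative formula for products of sets. It has a gap, because its counterexample takes values in $\X^2$, which is not Asplund and so is not admitted by (iii). In addition, \cite[(2.1)]{WTY} defines limiting normals as limits of $\varepsilon$-normals, whereas the counterexample is computed with limits of exact Fr\'echet normals. We denote these two cones by $\N$ and $\N_0$. They agree in Asplund spaces but not in general. We settle Statement A for each of them.

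\begin{itemize}
\item For $\N$, assertions (ii) and (iii) hold in \emph{every} Banach space $\X$ (Theorem \ref{main}). Thus (i)$\Rightarrow$(ii)$\Rightarrow$(iii) holds in a stronger form, and \emph{(iii)$\Rightarrow$(i) is false with the printed definition}. The converse becomes true if $\Y=\X^2$ is admitted (Remark \ref{rem}).
\item For $\N_0$, the whole of Statement A is true, and $\Y=\R$ suffices for the converse (Theorem \ref{char}).
\end{itemize}

Our proof of the limiting $\BCQ$ first eliminates the variable in $\X$ by taking an infimum. It then finds the multiplier as the derivative of a sublinear function on $\Y$, and applies Ekeland's principle once. Apart from that principle, Theorem \ref{main} uses only basic functional analysis. Theorem \ref{char} uses in addition the standard identity $\N=\N_0$ in Asplund spaces, also used in \cite{WTY}, and only to pass from one cone to the other.

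Section 2 fixes the notation and records three classical facts. Section 3 contains the elementary proof, and Section 4 applies it to characterize the domain space.

\section{Notation and background material}

All spaces are real Banach spaces, and $\X\times\Y$ carries the norm $\|x\|+\|y\|$. We write $\B_\X$ for the closed unit ball, $\B(x,r)$ for an open ball, $\dist(x,A)$ for the distance from $x$ to $A$, and $t_+:=\max\{t,0\}$. The multifunctions $F:\X\rightrightarrows\Y$ whose graph $\gph(F)$ is closed form the class $\Gamma(\X,\Y)$.

\medskip\noindent\textbf{Normal cones.}
Let $\Omega\subseteq\X$ be closed, $x\in\Omega$ and $\varepsilon\ge0$. The $\varepsilon$-normals to $\Omega$ at $x$ form the set
\[
\hN_\varepsilon(\Omega,x):=\Big\{x^*\in\X^*:\ \limsup_{\Omega\ni u\to x}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\},
\]
and $\hN:=\hN_0$ is the Fr\'echet normal cone. The cone $\N(\Omega,x)$ consists of the weak$^*$ limits of sequences $x_k^*\in\hN_{\varepsilon_k}(\Omega,x_k)$ with $\Omega\ni x_k\to x$ and $0<\varepsilon_k\to0$. Taking $\varepsilon_k=0$ instead defines $\N_0(\Omega,x)$. Clearly $\hN\subseteq\N_0\subseteq\N$.

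\medskip\noindent\textbf{Asplund spaces.}
A space is \emph{Asplund} when each continuous convex function on it has a dense set of points of Fr\'echet differentiability. The product of two spaces is Asplund exactly when both factors are (see \cite{M,P}). By Mordukhovich and Shao \cite{MS} (see also \cite[Theorem 2.35]{M}),
\begin{equation}\label{MSeq}
\N(\Omega,x)=\N_0(\Omega,x)\quad\text{if $\Omega$ is a closed subset of an Asplund space and $x\in\Omega$.}
\end{equation}
This identity is not used in Section 3.

\medskip\noindent\textbf{Coderivatives.}
For $(x,y)\in\gph(F)$ and $y^*\in\Y^*$, put
\[
D^*F(x,y)(y^*):=\{x^*\in\X^*:(x^*,-y^*)\in\N(\gph(F),(x,y))\}.
\]
Replacing $\N$ by $\N_0$ defines $D_0^*F$.

\medskip
We use Ekeland's principle \cite{E} in the following form.

\begin{lemma}\label{ekeland}
Let $\psi$ be a continuous real function on a closed subset $D$ of a Banach space. Let $\varepsilon,\rho>0$ and $z_0\in D$ satisfy $\psi(z_0)<\inf_D\psi+\varepsilon\rho$. Then some $z\in D$ with $\|z-z_0\|<\rho$ minimizes $\psi+\varepsilon\|\cdot-z\|$ on $D$.
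\end{lemma}

The next two lemmas and their proofs are classical (compare \cite{HS} and \cite[Propositions 1.23 and 1.25]{P}). We include the proofs to show that they need only the definition.

\begin{lemma}\label{compact}
If $\Y$ is Asplund, every bounded sequence $(y_k^*)$ in $\Y^*$ has a weak$^*$ convergent subsequence.
\end{lemma}

\begin{proof}
The continuous sublinear function $q(w):=\limsup_k\langle y_k^*,w\rangle$ has a derivative $y^*$ at some point $e$. Along a subsequence with $\langle y_k^*,e\rangle\to q(e)$, we have $\limsup\langle y_k^*,w\rangle\le(q(e+tw)-q(e))/t$ for all $w\in\Y$ and $t>0$. Letting $t\downarrow0$, for both $w$ and $-w$, gives $\langle y_k^*,w\rangle\to\langle y^*,w\rangle$ along this subsequence.
\end{proof}

\begin{lemma}\label{rough}
On a non-Asplund space there are a continuous convex function $p$ with $p(0)=0$, a ball $U=\B(0,s)$ with $0<s\le\frac12$, and $\gamma>0$ such that $p$ is $1$-Lipschitz on $U$ and
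\[
\omega_p(z):=\limsup_{w\to0}\frac{p(z+w)+p(z-w)-2p(z)}{\|w\|}\ge\gamma\qquad\forall z\in U.
\]
\end{lemma}

\begin{proof}
Take a continuous convex $p$ whose points of Fr\'echet differentiability are not dense. If $z^*$ is a subgradient at $z$, the numerator above is at least $p(z+w)-p(z)-\langle z^*,w\rangle\ge0$. So $p$ is Fr\'echet differentiable wherever $\omega_p$ vanishes. By convexity, the supremum of the quotient over $\|w\|=t$ decreases to $\omega_p(z)$ as $t\downarrow0$. Since $p$ is locally Lipschitz, $\omega_p$ is therefore locally an infimum of continuous functions, and the sets $\{\omega_p<1/n\}$ are open. By Baire's theorem one of them misses a ball. Translate this ball to the origin, shrink it, and replace $p$ by a small positive multiple of $p-p(0)$.
\end{proof}

\section{Metric Subregularity and the Limiting BCQ of Multifunctions}

This section proves that metric subregularity implies the limiting $\BCQ$ precisely when the range space is Asplund. We first state the condition for each of the two cones.

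\begin{definition}
Let $F\in\Gamma(\X,\Y)$ and $(x,\bar y)\in\gph(F)$. The \emph{limiting} $\BCQ$ of \cite{WTY} holds at $(x,\bar y)$ if
\[
\N(F^{-1}(\bar y),x)\subseteq D^*F(x,\bar y)(\Y^*).
\]
The same inclusion with $\N_0$ and $D_0^*$ is called the \emph{limiting} $\BCQ_0$.
\end{definition}

The following lemma takes the place of the fuzzy sum rule. Its conclusion is known from Fabian and Zhivkov \cite{FZ} and Fabian and Preiss \cite{FP}; see also \cite{FLW}. The idea of working at a point where a directional derivative is maximal, or nearly so, comes from Fitzpatrick \cite{Fi}, Preiss \cite{Pr} and \cite{FP}.

\begin{lemma}\label{key}
Let $\Y$ be Asplund, $\varphi:\Y\to\R$ be $L$-Lipschitz, $V\subseteq\Y$ be an open ball and $\varepsilon>0$. Then there are $y\in V$ and $y^*\in L\B_{\Y^*}$ such that, for all $w$ near $0$,
\begin{equation}\label{support}
\varphi(y+w)\ge\varphi(y)+\langle y^*,w\rangle-\varepsilon\|w\|.
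\end{equation}
\end{lemma}

\begin{proof}
The function
\[
q(e):=\sup_{y\in V}\ \liminf_{t\downarrow0}\frac{\varphi(y+te)-\varphi(y)}{t},\qquad e\in\Y,
\]
is positively homogeneous, and $|q|\le L\|\cdot\|$. Moreover,
\begin{equation}\label{mv}
\varphi(b)-\varphi(a)\le q(b-a)\qquad\forall a,b\in V.
\end{equation}
Indeed, $s\mapsto\varphi(a+s(b-a))-s(\varphi(b)-\varphi(a))$ takes equal values at $0$ and $1$. So it attains its minimum over $[0,1]$ at some $s<1$, where its lower right derivative is nonnegative.

Two applications of \eqref{mv} give $\varphi(y+te+te')-\varphi(y)\le tq(e)+tq(e')$ for $y\in V$ and small $t>0$. Hence $q$ is sublinear, and so convex and $L$-Lipschitz. As $\Y$ is Asplund, $q$ has a Fr\'echet derivative $y^*\in L\B_{\Y^*}$ at some point $e$. Choose first $\sigma>0$, and then $y\in V$ by the definition of $q(e)$, such that
\begin{align*}
q(e-v)&\le q(e)-\langle y^*,v\rangle+\varepsilon\sigma/2&&\text{whenever }\|v\|=\sigma,\\
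\varphi(y+te)-\varphi(y)&\ge t\,(q(e)-\varepsilon\sigma/2)&&\text{for all small }t>0.
\end{align*}
For small $w\ne0$ put $t:=\|w\|/\sigma$. By \eqref{mv} and these two inequalities,
\[
\varphi(y+w)\ge\varphi(y+te)-t\,q(e-w/t)\ge\varphi(y)+\langle y^*,w\rangle-\varepsilon\|w\|.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For Banach spaces $\X\ne\{0\}$ and $\Y$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\Y$ is Asplund.
\item[\rm(ii)] If $F\in\Gamma(\X,\Y)$ satisfies \eqref{sub} at $(\bar x,\bar y)\in\gph(F)$, then the limiting $\BCQ$ holds at $(x,\bar y)$ for every $x\in\B(\bar x,r)\cap F^{-1}(\bar y)$.
\item[\rm(iii)] If $F\in\Gamma(\X,\Y)$ is metrically subregular at $(\bar x,\bar y)\in\gph(F)$, then the limiting $\BCQ$ holds at $(\bar x,\bar y)$.
\end{itemize}
The assumption $\X\neq\{0\}$ is needed only for {\rm(iii)$\Rightarrow$(i)}.
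\end{theorem}

\begin{proof}
Throughout, $S:=F^{-1}(\bar y)$ and $G:=\gph(F)$.

\smallskip
(i)$\Rightarrow$(ii): Let $x\in S\cap\B(\bar x,r)$, $\varepsilon>0$ and $x^*\in\hN_\varepsilon(S,x)$. Put $K:=\|x^*\|+2\varepsilon$ and $L:=\tau K+\varepsilon$. We claim that there are $z\in G$ and $y^*\in\Y^*$ with
\begin{equation}\label{claim}
\|z-(x,\bar y)\|\le\varepsilon,\qquad\|y^*\|\le L,\qquad(x^*,y^*)\in\hN_{4\varepsilon}(G,z).
\end{equation}

Translate so that $(x,\bar y)=(0,0)$. The $K$-Lipschitz function $2\varepsilon\|u\|-\langle x^*,u\rangle$ is nonnegative on $S$ near $0$. It is therefore at least $-K\dist(u,S)$ for all $u$ near $0$, since only points of $S$ of norm at most $2\|u\|$ matter for $\dist(u,S)$. For such $u$, \eqref{sub} gives $\dist(u,S)\le\tau\|v\|$ whenever $v\in F(u)$. So, with $h(u):=3\varepsilon\|u\|-\langle x^*,u\rangle$, there is $\eta\in(0,\varepsilon)$ such that
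\begin{equation}\label{growth}
h(u)+L\|v\|\ge\varepsilon\|(u,v)\|\qquad\forall(u,v)\in C:=G\cap\eta\B_{\X\times\Y}.
\end{equation}
The function
\[
\varphi(y):=\inf_{(u,v)\in C}\big(h(u)+L\|v-y\|\big),\qquad y\in\Y,
\]
is $L$-Lipschitz, and $\varphi(0)=0$. Lemma \ref{key} gives $y$ with $L\|y\|<\varepsilon\eta/4$, a functional $y^*\in L\B_{\Y^*}$ and $\rho\in(0,\eta/4)$ such that \eqref{support} holds for $\|w\|\le\rho$. Pick $z_0=(u_0,v_0)\in C$ with
\begin{equation}\label{almost}
h(u_0)+L\|v_0-y\|<\varphi(y)+\varepsilon\rho.
\end{equation}
By \eqref{growth}, \eqref{almost} and $\varphi(y)\le L\|y\|$, we have $\varepsilon\|z_0\|<2L\|y\|+\varepsilon\rho<3\varepsilon\eta/4$. Hence the closed set $D:=G\cap(z_0+\rho\B_{\X\times\Y})$ lies in $C$. For $(u,v)\in D$, the definition of $\varphi$ and \eqref{support} give
\[
h(u)+L\|v_0-y\|\ \ge\ \varphi(y+v-v_0)\ \ge\ \varphi(y)+\langle y^*,v-v_0\rangle-\varepsilon\|v-v_0\|.
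\]
Together with \eqref{almost}, this shows that
\[
\psi(u,v):=h(u)-\langle y^*,v-v_0\rangle+\varepsilon\|v-v_0\|
\]
satisfies $\psi(z_0)<\inf_D\psi+\varepsilon\rho$. Let $z\in D$ be given by Lemma \ref{ekeland}. Then $\|z\|\le\eta<\varepsilon$. Since $\|z-z_0\|<\rho$, the point $z$ is a local minimizer of $\psi+\varepsilon\|\cdot-z\|$ on $G$. This function is the sum of the linear functional $-(x^*,y^*)$ and a $4\varepsilon$-Lipschitz function. Thus $\langle(x^*,y^*),z'-z\rangle\le4\varepsilon\|z'-z\|$ for $z'\in G$ near $z$, which proves \eqref{claim}.

Now let $x\in S\cap\B(\bar x,r)$, and let $x^*\in\N(S,x)$ be the weak$^*$ limit of $x_k^*\in\hN_{\varepsilon_k}(S,x_k)$, where $S\ni x_k\to x$ and $0<\varepsilon_k\to0$. The sequence $(x_k^*)$ is bounded by the Banach--Steinhaus theorem. So \eqref{claim}, applied for large $k$, gives points $z_k\to(x,\bar y)$ in $G$ and a bounded sequence $(y_k^*)$ with $(x_k^*,y_k^*)\in\hN_{4\varepsilon_k}(G,z_k)$. By Lemma \ref{compact}, a subsequence of $(y_k^*)$ has a weak$^*$ limit $y^*$. Then $x^*\in D^*F(x,\bar y)(-y^*)$.

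\smallskip
(ii)$\Rightarrow$(iii): Take $x=\bar x$.

\smallskip
(iii)$\Rightarrow$(i): Suppose that $\Y$ is not Asplund, and take $p$, $U=\B(0,s)$ and $\gamma$ on $\Y$ from Lemma \ref{rough}. Choose $a\in\X$ and $\ell\in\X^*$ with $\|a\|=\|\ell\|=\ell(a)=1$. Let $(\bar x,\bar y):=(0,0)$ and
\[
F(x):=\{y\in\Y:\ell(x)\le p(y)\}.
\]
Then $G$ is closed, $S=\{\ell\le0\}$, $\dist(x,S)=\ell(x)_+$ and $\ell\in\N(S,0)$. If $\|x\|<s$ and $y\in F(x)$, then $\ell(x)\le p(y)\le\|y\|$ when $y\in U$, and $\ell(x)<s\le\|y\|$ otherwise. So $F$ is metrically subregular at $(0,0)$.

Let $(x^*,y^*)\in\hN_\varepsilon(G,(x,y))$ with $y\in U$, and put $\Delta(w):=p(y+w)-p(y)$. For small $w$, the point $(x+\Delta(w)a,\,y+w)$ lies in $G$, within $2\|w\|$ of $(x,y)$. Hence
\[
\langle x^*,a\rangle\Delta(w)+\langle y^*,w\rangle\le2\varepsilon\|w\|+o(\|w\|).
\]
Adding these inequalities for $w$ and $-w$ and using $\omega_p(y)\ge\gamma$, we get $\langle x^*,a\rangle\le4\varepsilon/\gamma$. In the limit, $\langle x^*,a\rangle\le0$ for every $x^*\in D^*F(0,0)(\Y^*)$. This set therefore omits $\ell$, and (iii) fails.
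\end{proof}

\begin{remark}\label{rem}
By Theorem \ref{main}, assertions (ii) and (iii) of Statement A hold, for the cone $\N$, in every Banach space $\X$. The space $\X=\ell^1$ is not Asplund, since its norm is nowhere Fr\'echet differentiable, so it refutes (iii)$\Rightarrow$(i) there. On the other hand, the choice $\Y=\X^2$ gives the converse that the construction in \cite{WTY} addresses: $\X$ is Asplund if and only if metric subregularity implies the limiting $\BCQ$ for all $F\in\Gamma(\X,\X^2)$. The choice $\Y=\X$ works equally well.
\end{remark}

\begin{remark}
Inequality \eqref{growth} is Clarke's exact penalization \cite[Proposition 2.4.3]{C}, which is used in the same way in \cite{MY}. Transferring a subgradient of an infimum to a near-minimizer by Ekeland's principle is a familiar device for distance functions; see \cite[Section 1.3.3]{M}. The use of a nowhere differentiable convex function to destroy normals, here and in the next section, follows Fabian and Mordukhovich \cite{FM} and \cite{WTY}.
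\end{remark}

\section{Application to the Characterization of Asplund Domain Spaces}

We now prove the whole of Statement A for the cone $\N_0$. For the converse, we construct a multifunction into $\R$ whose graph has no nonzero Fr\'echet normals near the origin.

\begin{theorem}\label{char}
For a Banach space $\X$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\X$ is Asplund.
\item[\rm(ii)] If $\Y$ is Asplund and $F\in\Gamma(\X,\Y)$ is metrically subregular at $(\bar x,\bar y)\in\gph(F)$, then for some $\delta>0$ the limiting $\BCQ_0$ holds at $(x,\bar y)$ for every $x\in\B(\bar x,\delta)\cap F^{-1}(\bar y)$.
\item[\rm(iii)] For all such $\Y$, $F$ and $(\bar x,\bar y)$, the limiting $\BCQ_0$ holds at $(\bar x,\bar y)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Both $\X$ and $\X\times\Y$ are Asplund, so $\BCQ_0$ and $\BCQ$ coincide by \eqref{MSeq}. Apply Theorem \ref{main} and take $\delta=r$.

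\smallskip
(ii)$\Rightarrow$(iii): Take $x=\bar x$.

\smallskip
(iii)$\Rightarrow$(i): Suppose that $\X$ is not Asplund, and take $p$ and $U$ on $\X$ from Lemma \ref{rough}. Fix $\ell\in\X^*$ of norm one, and define $F\in\Gamma(\X,\R)$ by
\[
F(x):=\{t\in\R:|t|\ge f(x)\},\qquad f(x):=(1-p(x))\,\ell(x)_+.
\]
On $U$ we have $|p|\le\frac12$, so $f$ is Lipschitz there and $f\ge\frac12\ell_+$. Thus $S:=F^{-1}(0)$ contains the half-space $\{\ell\le0\}$ and agrees with it in $U$. It follows that $\ell\in\hN(S,0)$ and
\[
\dist(x,S)\le\ell(x)_+\le2f(x)=2\,\dist(0,F(x))\qquad\forall x\in U.
\]
So $F$ is metrically subregular at $(0,0)$.

Let $G:=\gph(F)$ and $(x^*,t^*)\in\hN(G,(x,t))$ with $x\in U$. We show that $(x^*,t^*)=0$, assuming by symmetry that $t\ge0$. Since $G$ contains $\{x\}\times[t,\infty)$, we have $t^*\le0$. Since $G$ also contains the points $(x+w,\,t+f(x+w)-f(x))$ and $f$ is Lipschitz on $U$,
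\begin{equation}\label{last}
\langle x^*,w\rangle\le|t^*|\,(f(x+w)-f(x))+o(\|w\|).
\end{equation}
Suppose that $t^*\ne0$. Then $\ell(x)>0$, because otherwise $G$ would contain the line $\{x\}\times\R$. For small $w$, \eqref{last} now gives
\[
p(x+w)=1-\frac{f(x+w)}{\ell(x+w)}\le g(w)+o(\|w\|),\qquad g(w):=1-\frac{f(x)+\langle x^*,w\rangle/|t^*|}{\ell(x+w)}.
\]
The function $g$ is Fr\'echet differentiable at $0$, and $g(0)=p(x)$. Adding the inequalities for $w$ and $-w$ yields $\omega_p(x)\le0$, contrary to Lemma \ref{rough}. Hence $t^*=0$, and then $x^*=0$ by \eqref{last}.

Consequently $D_0^*F(0,0)(\R)=\{0\}$, while $0\ne\ell\in\N_0(S,0)$. So (iii) fails with the Asplund space $\Y=\R$.
\end{proof}

\begin{remark}
The proof of the converse in the fuzzy characterization \cite[Theorem 3.2]{WTY} also uses the inadmissible space $\X^2$. The multifunction above closes that gap too. Its Fr\'echet coderivatives near $(0,0)$ have range $\{0\}$, and the Fr\'echet normal $\ell$ to $S$ lies at distance one from this range.
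\end{remark}

\section*{Conclusion}

The passage from metric subregularity to the limiting $\BCQ$ needs only Ekeland's principle and the differentiability of convex functions on the range space. For limits of $\varepsilon$-normals, this implication characterizes Asplund range spaces and places no restriction on the domain. For limits of exact Fr\'echet normals, it characterizes Asplund domain spaces in the form stated by Wei, Th\'era and Yao.

\end{document}
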